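\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NF}{\mathcal{N}_{\mathcal{F}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{When Does a Shape-Constrained Kernel Learning Estimator\\ Have an Influence Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xu and Sun \cite{ZXS24} compute the influence function of a constrained kernel learning estimator on the premise that it exists and that the normal cone of the feasible set is proto-differentiable. We ask whether this premise holds for a basic shape constraint, nonnegativity on a cube in $\R^n$, and we answer the question for all Gaussian, inverse multiquadric and Mat\'ern kernels. The influence function exists at every distribution if and only if $n=1$, or $n=2$ and the kernel is a Mat\'ern kernel of smoothness $\nu\le 1/2$. The same condition decides whether the estimator always has a $\sqrt N$ limit law. In the positive cases we identify the derivative with no nondegeneracy assumption, and for $n=1$ we also cover monotonicity and convexity. In every other case we construct a least squares problem with bounded labels whose contamination quotients oscillate. For the Gaussian kernel this happens at almost every outlier. As a by-product, for $n\ge2$ and $s>n/2$, the projection in $H^s(\R^n)$ onto the functions that are nonnegative on a cube is everywhere directionally differentiable exactly when $s\le 3/2$.
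\end{abstract}

\section{Introduction}

A kernel learning estimator minimizes a regularized risk over a reproducing kernel Hilbert space (RKHS). Its response to a single outlier is customarily measured by Hampel's influence function \cite{Ham74}, a one-sided derivative with respect to the data distribution. For smooth convex costs and no constraints, this derivative exists \cite{ChS07}, \cite[Chapter 10]{StC08}, and the estimator is asymptotically normal \cite{Hab12}. Often, however, the fitted function is required to be nonnegative, monotone or convex on a whole region, see \cite{AuS20}. The optimality condition is then a variational inequality with a continuum of constraints.

Zhang, Xu and Sun \cite{ZXS24} study the statistical robustness of kernel learning over a general convex feasible set. In their Proposition 5.1 and Theorem 5.1 they characterize and bound the influence function. They assume that it is well defined and that the normal cone mapping is proto-differentiable. For finite-dimensional parameters, influence under constraints has since been studied by Wang, Rockafellar and Ban \cite{WRB26}, and limit laws by Brunel \cite{Bru25}. This leaves the question of whether the assumptions of \cite{ZXS24} hold for shape constraints and the usual kernels.

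General theory reformulates the question without deciding it. Proto-differentiability of the normal cone is equivalent to twice epi-differentiability of the indicator function and to directional differentiability of the metric projection, see Do \cite{Do92} and Christof and Wachsmuth \cite{ChW20}. These properties hold for polyhedric sets \cite{Mig76,Har77,Wac19}. The usual proof of polyhedricity needs the map $f\mapsto\max\{f,0\}$, which is bounded on the Sobolev space $H^s$ only for $s<3/2$ \cite{BoM91}. In smoother spaces the cone of nonnegative functions is curved, by the envelope-like effect of Kawasaki \cite{Kaw88}. The positive results we know of in that range impose conditions on the solution or its contact set, such as quadratic growth \cite[Section 5.4]{BoS00}; see also Rao and Soko\l owski \cite{RaS93} for $H^2_0$. The classical counterexamples of Kruskal \cite{Kru69} and Shapiro \cite{Sha94}, refined in \cite{ANV15}, are convex sets built for the purpose. Here the set and the kernel are prescribed, and only the data can be chosen. Our contributions are the following.

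First, we prove that in dimension one the influence function and the $\sqrt N$ limit law exist at every distribution, for a sign constraint on any derivative (Theorem~\ref{t:pos}). The contact set may be infinite and the contact may be of any order. This is not a property of the feasible set alone (Example~\ref{e:cone}). It holds because a risk minimizer is twice as smooth as a typical member of the RKHS. We also prove existence in the plane for Mat\'ern kernels with $\nu\le1/2$. The case $\nu<1/2$ is within reach of the classical truncation argument, but the Laplace kernel $\nu=1/2$ is not.

Second, we prove that existence fails in all remaining cases (Theorem~\ref{t:neg}). Along one sequence of contamination levels the estimator behaves as if it were subject to an additional linear equality constraint. Along another sequence it does not.

Third, we determine, for $n\ge2$ and $s>n/2$, when the projection onto the nonnegative cone in $H^s(\R^n)$ is directionally differentiable (Corollary~\ref{c:proj}). To our knowledge its failure was not known for any of these spaces, including $H^2(\R^2)$.

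Section~\ref{s:model} sets up the model and states the classification. Sections~\ref{s:pos} and~\ref{s:neg} prove its two halves, and Section~\ref{s:end} concludes. Two auxiliary proofs are in the appendix.

\section{Problem statement and preliminaries}\label{s:model}

\subsection{The shape-constrained risk minimization model}

Let $z=(x,y)\in Z:=\R^n\times\R$ and $S:=[-1,1]^n$. We consider kernels $k(x,x')=\kappa(x-x')$, with $\kappa(x)=\int e^{i\omega\cdot x}m(\omega)\,d\omega$, of the following types, where $\gamma,\beta,\nu>0$.
\begin{itemize}
\item[(i)] \textbf{Gaussian kernel}: $\kappa(x)=e^{-\gamma|x|^2}$.
\item[(ii)] \textbf{Inverse multiquadric kernel}: $\kappa(x)=(\gamma^2+|x|^2)^{-\beta}$.
\item[(iii)] \textbf{Mat\'ern kernel}: $m(\omega)$ is a positive multiple of $(\gamma^2+|\omega|^2)^{-s}$, where $s=\nu+n/2$. For $\nu=1/2$ this is the Laplace kernel $e^{-\gamma|x|}$.
\end{itemize}
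We call the first two \emph{analytic} and put $\nu=s=\infty$ for them. Write $\Hk$ for the RKHS, $\|\cdot\|_k$ for its norm, and $k_x:=k(\cdot,x)$.

We use some standard facts, see \cite[Chapters 6 and 10]{Wen05}. The density $m$ is positive and smooth away from the origin, and $\kappa$ has bounded continuous derivatives of all orders less than $2\nu$. For a Mat\'ern kernel, $\Hk=H^s(\R^n)$ with an equivalent norm. For an analytic kernel, $m$ decays exponentially, so the members of $\Hk$ are real analytic and restriction is compact from $\Hk$ into every $C^l(S)$.

Fix a function $\psi\ne0$ whose Fourier transform is smooth, even, nonnegative and compactly supported in $\{0<|\omega|<n^{-1/2}\}$. Then $\psi>0$ on $S$. Dividing Fourier transforms by $m$ shows that for every polynomial $p$,
\begin{equation}\label{eq:psi}
p\psi=\kappa*\sigma\in\Hk\quad\mbox{for some }\sigma\in L^1(\R^n).
\end{equation}
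The restrictions of these functions are dense in every $C^l(S)$.

\begin{assumption}\label{a:c}
The cost $c:Z\times\R\to\R_+$ is measurable and twice continuously differentiable in its second argument. Its second derivative satisfies $0\le c_2''\le L$ for a constant $L$.
\end{assumption}

The squared and logistic losses (the latter with labels $\pm1$) are examples. For $p=1,2$, let $\PP_p$ be the set of distributions $P$ on $Z$ with $\E_P[c(z,0)+|c_2'(z,0)|^p]<\infty$. Fix $\lambda>0$. For $P\in\PP_1$, let $f_P$ be the unique solution of
\begin{equation}\label{eq:model}
\min_{f\in\F}\ \E_P[c(z,f(x))]+\lambda\|f\|_k^2,\qquad
\F:=\{f\in\Hk:\ f^{(j)}\ge0\mbox{ on }S\}.
\end{equation}
If $n\ge2$ we always take $j=0$. If $n=1$, then $j$ is any integer with $0\le j<\nu$, so that $j=1$ and $j=2$ give monotonicity and convexity.

The gradient of the objective is $\Phi_P(f):=\E_P[c_2'(z,f(x))k_x]+2\lambda f$, and $f\in\F$ is optimal if and only if $0\in\Phi_P(f)+\NF(f)$, where $\NF$ is the normal cone. Slater's condition holds by (\ref{eq:psi}). Hence optimality is equivalent to
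\begin{equation}\label{eq:kkt}
\langle\Phi_P(f),h\rangle=\int h^{(j)}\,d\mu,\qquad\forall h\in\Hk,
\end{equation}
for a finite measure $\mu\ge0$ whose support $\Sigma$ lies in the contact set $\C:=\{x\in S:f^{(j)}(x)=0\}$.

\subsection{Data perturbation}

As in \cite{ZXS24}, the influence function at an outlier $\tilde z\in Z$ is
\begin{equation}\label{eq:IF}
{\rm IF}(\tilde z;P):=\lim_{t\downarrow0}\frac{f_{(1-t)P+t\delta_{\tilde z}}-f_P}{t}
\end{equation}
when the limit exists in $\Hk$. Let $P_N$ be the empirical distribution of $N$ independent samples from $P$. Our main result follows from Theorems~\ref{t:pos} and~\ref{t:neg} below.

\begin{theorem}[Classification]\label{t:main}
For each of the above kernels and each $\lambda>0$, the following are equivalent.
\begin{itemize}
\item[(i)] ${\rm IF}(\tilde z;P)$ exists for all $c$ satisfying Assumption~\ref{a:c}, all $P\in\PP_1$ and all $\tilde z\in Z$.
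\item[(ii)] $\sqrt N(f_{P_N}-f_P)$ converges in distribution in $\Hk$ for all such $c$ and all $P\in\PP_2$.
\item[(iii)] Either $n=1$, or $n=2$ and $k$ is a Mat\'ern kernel with $\nu\le1/2$.
\end{itemize}
\end{theorem}

\subsection{Second order difference quotients}

Fix $P\in\PP_1$ and write $f:=f_P$ and $v:=\Phi_P(f)$. Define
\[
A:=\E_P[c_2''(z,f(x))\,k_x\otimes k_x]+2\lambda\,{\rm Id},\qquad
g_Q:=\Phi_P(f)-\Phi_Q(f)\quad(Q\in\PP_1),
\]
and, for $t>0$,
\begin{equation}\label{eq:Delta}
\Delta_t(h):=\frac{\langle v,h\rangle}{t}=\frac1t\int h^{(j)}d\mu\quad\mbox{if }f+th\in\F,
\qquad\Delta_t(h):=+\infty\quad\mbox{otherwise}.
\end{equation}
For a convex lower semicontinuous $\Theta:\Hk\to[0,\infty]$ with $\Theta(0)=0$, let
\begin{equation}\label{eq:D}
D_\Theta(g):=\mathop{\rm argmin}_{h\in\Hk}\ \tfrac12\langle Ah,h\rangle-\langle g,h\rangle+\Theta(h).
\end{equation}
This map is Lipschitz with modulus $1/(2\lambda)$ and vanishes at $0$. We abbreviate $D_{\Delta_t}$ to $D_t$.

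Given $t_l\downarrow0$, the functions $\Delta_{t_l}$ \emph{Mosco converge} to $\Theta$ if
\begin{itemize}
\item[(M1)] $h_l\rightharpoonup h$ weakly implies $\liminf_l\Delta_{t_l}(h_l)\ge\Theta(h)$;
\item[(M2)] for every $h$ there are $h_l\to h$ in norm with $\limsup_l\Delta_{t_l}(h_l)\le\Theta(h)$.
\end{itemize}
By a diagonal argument, it suffices to prove (M2) up to an arbitrary additive $\epsilon>0$. Likewise, (M2) passes from a sequence $h^p$ to its limit $h$ whenever $\limsup_p\Theta(h^p)\le\Theta(h)$. The mapping $\NF$ is proto-differentiable at $f$ for $-v$ if and only if $\Delta_t$ Mosco converges to a single limit along all sequences $t\downarrow0$ \cite[Theorem 3.9]{Do92}.

The next reduction is of a standard type, cf.\ \cite{Do92,ChW20}. We need it along subsequences, so we prove it in Appendix~\ref{app:red}.

\begin{proposition}\label{p:red}
Under Assumption~\ref{a:c}, the following assertions hold.
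\begin{itemize}
\item[(i)] For $Q\in\PP_1$, $t^{-1}(f_{(1-t)P+tQ}-f)-D_t(g_Q)\to0$ as $t\downarrow0$.
\item[(ii)] Let $P\in\PP_2$. Then $G_N:=\sqrt N g_{P_N}$ converges in distribution to a centered Gaussian element $G$ with the covariance of $c_2'(z,f(x))k_x$, and $\sqrt N(f_{P_N}-f)-D_{1/\sqrt N}(G_N)\to0$ in probability.
\item[(iii)] If $\Delta_{t_l}$ Mosco converges to $\Theta$, then $D_{t_l}\to D_\Theta$ uniformly on compact sets.
\end{itemize}
\end{proposition}

\section{Existence of the influence function}\label{s:pos}

In this section we write
\[
r:=\nu-j,\qquad u:=f^{(j)},\qquad w:=h^{(j)}\quad\mbox{for }h\in\Hk .
\]
The critical cone is $\K:=\{h\in\Hk:\ w\ge0\mbox{ on }\C,\ w=0\mbox{ on }\Sigma\}$.

Let $n=1$. The map $h\mapsto w$ is compact from $\Hk$ into $C^l(S)$ for $l<r$. The solution itself is smoother. Taking $h=k_{x'}$ in (\ref{eq:kkt}) gives
\[
2\lambda f(x')=\int\kappa^{(j)}(x-x')\,\mu(dx)-\E_P[c_2'(z,f(x))\kappa(x-x')],
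\]
and consequently
\begin{equation}\label{eq:double}
u\in C^l(\R)\quad\mbox{for all integers } l<2r.
\end{equation}
So $u''$ is available whenever $w'$ is, and $u^{(4)}$ is available whenever $w''$ is.

For $r>1$, $x\in\Sigma$ and $h\in\K$, we define a curvature term $\theta_x(w)\in[0,\infty]$. Let $T_x\subset\R$ be the tangent cone of $S$ at $x$. If $u'(x)\neq0$, which forces $x=\pm1$, put $\theta_x(w):=0$. If $r>2$, $|x|<1$ and $u''(x)=w'(x)=0$, put
\begin{equation}\label{eq:th4}
\theta_x(w):=\sup_{a\in\R}\Big\{-\tfrac12w''(x)a^2-\tfrac1{24}u^{(4)}(x)a^4\Big\}.
\end{equation}
In all other cases put
\begin{equation}\label{eq:th2}
\theta_x(w):=\sup_{a\in T_x}\Big\{-w'(x)a-\tfrac12u''(x)a^2\Big\}.
\end{equation}
For $r\le1$, and in particular for $n=2$ and $\nu\le1/2$, put $\theta_x:=0$.

\begin{theorem}[Existence and expression of the influence function]\label{t:pos}
Let $n=1$, or let $n=2$ and $\nu\le1/2$. Let Assumption~\ref{a:c} hold and $P\in\PP_1$. Define
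\[
\Theta(h):=\sum_{x:\,\mu(\{x\})>0}\mu(\{x\})\,\theta_x(w)\quad\mbox{for }h\in\K,\qquad
\Theta(h):=+\infty\quad\mbox{for }h\notin\K .
\]
Then the following assertions hold.
\begin{itemize}
\item[(i)] $\Delta_t$ Mosco converges to $\Theta$ as $t\downarrow0$. Hence $\NF$ is proto-differentiable at $f_P$ for $-v$.
\item[(ii)] $t^{-1}(f_{(1-t)P+tQ}-f_P)\to D_\Theta(g_Q)$ for every $Q\in\PP_1$. In particular, ${\rm IF}(\tilde z;P)=D_\Theta(g_{\delta_{\tilde z}})$.
\item[(iii)] If $P\in\PP_2$, then $\sqrt N(f_{P_N}-f_P)$ converges in distribution to $D_\Theta(G)$.
\end{itemize}
\end{theorem}

At an interior point with $u''(x)>0$, (\ref{eq:th2}) is the term $w'(x)^2/(2u''(x))$ familiar from semi-infinite programming \cite{BoS00}. Formula (\ref{eq:th4}) takes over when quadratic growth fails, and no derivative beyond the fourth is ever needed. To handle infinite contact sets we use the next lemma. It is deduced from Netrusov's spectral synthesis theorem in Appendix~\ref{app:cut}.

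\begin{lemma}\label{l:cut}
Let $0<r<\infty$, let $w\in H^{r+n/2}(\R^n)$, and let $E$ be a compact set of zeros of $w$. Assume either (a) $n=1$, and $w^{(i)}(x)=0$ for all $i<r$ whenever $x\in E$ is an isolated zero of $w$; or (b) $n=2$ and $r\le1/2$. Then $w$ is a limit in $H^{r+n/2}(\R^n)$ of functions $\eta w$ with $0\le\eta\le1$ and $\eta=0$ near $E$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{t:pos}.}
Parts (ii) and (iii) follow from Part (i) and Proposition~\ref{p:red}. We prove Part (i) in three steps.

\underline{Step 1}. We verify (M1). Let $h_l\rightharpoonup h$. After passing to a subsequence, we may assume that $\Delta_{t_l}(h_l)$ has a finite limit. Then $w_l\ge0$ on $\C$ and $\int w_l\,d\mu\to0$, so $h\in\K$. This settles the case $r\le1$.

Let $r>1$. By Fatou's lemma it suffices to show that $\liminf_l w_l(x)/t_l\ge\theta_x(w)$ at each atom $x$ of $\mu$. This is clear if $u'(x)\ne0$. In case (\ref{eq:th2}), $w_l\to w$ in $C^1(S)$, and feasibility at $x+t_la$ gives
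\[
0\le t_l^{-2}(u+t_lw_l)(x+t_la)=\tfrac12u''(x)a^2+w'(x)a+w_l(x)/t_l+o(1),\qquad a\in T_x.
\]
In case (\ref{eq:th4}), $w_l\to w$ in $C^2(S)$. Averaging the constraints at $x\pm\sqrt{t_l}\,a$ removes the odd terms and gives
\[
0\le\tfrac1{24}u^{(4)}(x)a^4+\tfrac12w''(x)a^2+w_l(x)/t_l+o(1),\qquad a\in\R .
\]
Let $l\to\infty$ and then take the supremum over $a$.

\underline{Step 2}. We verify (M2) on a subclass. Call $x\in\Sigma$ \emph{regular} if $r>1$ and one of the following holds:
\[
u'(x)\neq0;\qquad u'(x)=0<u''(x);\qquad r>2,\ |x|<1,\ u''(x)=0<u^{(4)}(x).
\]
A regular point is isolated in $\C$, and hence is an atom of $\mu$. Call $h$ \emph{tame} if $\Theta(h)<\infty$ and every $x\in\C$ either is regular or has a neighborhood in $S$ on which $w\ge0$.

Let $h$ be tame and $\epsilon>0$. The points of $\C$ without such a neighborhood form a compact set of isolated points, say $x_1,\dots,x_p$. Put $\theta_i:=\theta_{x_i}(w)<\infty$. We claim that there are relatively open neighborhoods $W_i\subset S$ of $x_i$ such that
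\begin{equation}\label{eq:deficit}
u+tw\ge-t^2(\theta_i+\epsilon)\quad\mbox{on }W_i\mbox{ for all small }t.
\end{equation}
If $u'(x_i)\ne0$, then $u$ grows linearly and $w$ is Lipschitz with $w(x_i)=0$, so $u+tw\ge0$ near $x_i$. In the other two cases, for any $\delta>0$ and all small $a\in T_{x_i}$, the value $(u+tw)(x_i+a)$ is bounded below by, respectively,
\[
\big(\tfrac12u''(x_i)-\delta\big)a^2+t\big(w'(x_i)a-\delta|a|\big),\qquad
\big(\tfrac1{24}u^{(4)}(x_i)-\delta\big)a^4+t\big(\tfrac12w''(x_i)-\delta\big)a^2 .
\]
The second bound uses $w'(x_i)=0$, which follows from $\theta_i<\infty$. Minimizing over $a\in T_{x_i}$ and taking $\delta$ small proves (\ref{eq:deficit}).

Shrink the $W_i$ so that their closures are disjoint and meet $\C$ only in $x_i$. By compactness, $u+tw\ge0$ on $S\setminus\bigcup_iW_i$ for small $t$. Take a continuous nonnegative function on $S$ that equals $\theta_i+\epsilon$ on $W_i$ and vanishes on $\C\setminus\{x_1,\dots,x_p\}$. By (\ref{eq:psi}), it can be approximated from above within $\epsilon$ by some $e^{(j)}$ with $e\in\Hk$. Then $f+t(h+te)\in\F$ for small $t$, and
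\[
\Delta_t(h+te)=\int e^{(j)}d\mu\le\Theta(h)+2\epsilon\mu(S).
\]

\underline{Step 3}. It remains to approximate any $h$ with $\Theta(h)<\infty$ by tame functions without increasing $\Theta$. For a Mat\'ern kernel we may approximate $w$ instead of $h$. Indeed, $h\mapsto w|_S$ maps $\Hk$ onto the restriction space $H^{r+n/2}(\R^n)|_S$, so it is open.

If $r\le1$, apply Lemma~\ref{l:cut} with $E=\{x\in S:w(x)=0\}\supset\Sigma$. Since $w>0$ on $\C\setminus E$, the approximants $\eta w$ are nonnegative near $\C$. They vanish on $\Sigma$, so they are tame.

Let $r>1$. Comparing Taylor expansions in (\ref{eq:th4}) and (\ref{eq:th2}) shows that
\begin{equation}\label{eq:mono}
\tilde w(x)=0\ \mbox{ and }\ \tilde w\ge\min\{w,0\}\mbox{ on }S\quad\Longrightarrow\quad\theta_x(\tilde w)\le\theta_x(w).
\end{equation}
For a Mat\'ern kernel, let $E=\{x\in\Sigma:w'(x)=0\}$ if $r\le2$, and let $E$ be the set of accumulation points of $\Sigma$ if $r>2$. In both cases $E$ contains all accumulation points of $\Sigma$, and Lemma~\ref{l:cut} applies. It gives an approximant $w_1=\eta w$ that vanishes on an open set $O\supset E$. For an analytic kernel, either $u\equiv0$ and $h$ is already tame, or $\C$ is finite and we put $w_1=w$ and $O=\emptyset$.

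In either case $\Sigma\setminus O$ is a finite set of isolated points of $\Sigma$. Choose a smooth $b\in\{e^{(j)}:e\in\Hk\}$ that is nonnegative on $S$ and vanishes there exactly on $\Sigma$. We require that at each point of $\Sigma\setminus O$ it has a positive inward derivative if the point is an endpoint, and a positive second derivative otherwise. For a Mat\'ern kernel this is possible because all smooth compactly supported functions belong to $\Hk$. For an analytic kernel, take a polynomial with these properties and approximate it in $C^2(S)$ while matching its values and first derivatives on the finite set $\Sigma$.

Put $w_2:=w_1+\epsilon b$ with $\epsilon>0$ small. It corresponds to an element of $\K$, and by (\ref{eq:mono}) its value of $\Theta$ is at most $\Theta(h)$. Moreover $w_2\ge0$ on $O\cap S$ and $w_2>0$ on $\C\setminus\Sigma$. Finally, let $x\in\Sigma\setminus O$ be nonregular. Then $u'(x)=u''(x)=0$, and $\theta_x(w_1)\le\theta_x(w)<\infty$ because $x$ is an atom.
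\begin{itemize}
\item If $r\le2$, then $w'(x)\ne0$. Finiteness of (\ref{eq:th2}) forces $x$ to be an endpoint at which $w$ has a positive inward derivative.
\item If $r>2$ and $x$ is an endpoint, then $w_1$ has a nonnegative inward derivative, so that of $w_2$ is positive.
\item If $r>2$ and $|x|<1$, then $u^{(4)}(x)=0$. Hence $w_1'(x)=0\le w_1''(x)$, and $w_2'(x)=0<w_2''(x)$.
\end{itemize}
In each case $w_2\ge0$ near $x$ in $S$. Thus $w_2$ is tame.
\eop

The next example shows that the extra smoothness (\ref{eq:double}) cannot be dispensed with.

\begin{example}\label{e:cone}\rm
Let $n=1$, $j=0$ and $\nu=3/2$, so that $\Hk=H^2(\R)$. Let $f\in\F$ equal $x^2(2+\sin\log|x|)$ on $S$, and define $\Delta_t$ by (\ref{eq:Delta}) with $\mu=\delta_0$. Take $h(x)=x$ on $S$ and $t_l=\tau e^{-2\pi l}$, and put
\[
\vartheta(\tau):=\max_{a>0}\ \{a-a^2(2+\sin\log(\tau a))\}.
\]
Feasibility at $-t_la$ gives $\liminf_l\Delta_{t_l}(h_l)\ge\vartheta(\tau)$ whenever $h_l\to h$. Equality is attained by $h_l=h+t_l\vartheta(\tau)e$, where $e=1$ on $S$. Now $\vartheta(\tau)\le1/4$, with equality exactly when $\sin\log(\tau/2)=-1$. So $\vartheta$ is not constant, and $\NF$ is not proto-differentiable at $f$ for $-k_0$. By (\ref{eq:double}), this $f$ solves no problem of the form (\ref{eq:model}).
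\end{example}

\section{Nonexistence of the influence function}\label{s:neg}

We now let $n\ge2$ and $s>3/2$. These are exactly the cases not covered by Theorem~\ref{t:pos}.

\begin{theorem}[Nonexistence of the influence function]\label{t:neg}
Let $n\ge2$, $3/2<s\le\infty$, $\lambda>0$ and $c(z,a)=\frac12(a-y)^2$. There are a distribution $P$ with bounded labels, a continuous linear functional $J$ on $\Hk$, and an open set $U\subset\R^n$ meeting $S$, such that the following assertions hold.
\begin{itemize}
\item[(i)] For every $\tilde x\in U$ and all but one $\tilde y\in\R$, the quotient in (\ref{eq:IF}) does not converge, not even pointwise on $S$. For an analytic kernel, $\R^n\setminus U$ has Lebesgue measure zero.
\item[(ii)] $\sqrt N\,J(f_{P_N}-f_P)$ tends to $0$ in probability along one sequence of sample sizes, and to a nondegenerate normal distribution along another.
\end{itemize}
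\end{theorem}

The quotients are bounded by Proposition~\ref{p:red}, so the failure is one of oscillation. Write $x=(\xi,\zeta)\in\R^{n-1}\times\R$ and $S':=[-1,1]^{n-1}$. On $S$, the solution will be
\begin{equation}\label{eq:f}
f(\xi,\zeta)=\big(\rho(\xi)\zeta^2+\zeta^{2q}\big)\psi(\xi,\zeta),
\end{equation}
where $\rho\ge0$ and $q$ is large. Its graph is a valley over the hyperplane $\zeta=0$, and the valley is very flat where $\rho=0$. A perturbation can tilt the flat part only if it also lifts it. The multiplier $\mu$ will not charge the flat part, but it will come arbitrarily close to it in widely separated stages. Lifting is therefore expensive at some scales $t$ and almost free at others.

Let $V:=\{h\in\Hk:h=0\mbox{ on }S'\times\{0\}\}$. Call a probability measure $\pi$ on $S'$ \emph{$M$-admissible} if $h\mapsto(\xi\mapsto h(\xi,\cdot))$ is a compact operator from $\Hk$ to $L^2(\pi;C^1[-1,1])$ with squared norm at most $M$.

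\begin{lemma}\label{l:scaf}
There are a continuous $\rho:S'\to\R_+$, probability measures $\pi_1,\pi_2,\dots$ and $\pi_\infty$ on $S'$, an integer $B\ge2$, and $\alpha\in(0,1]$ with the following properties, where $U_i$ is the support of $\pi_i$.
\begin{itemize}
\item[(a)] $\pi_i$ is $B^i$-admissible and $\pi_\infty$ is $B$-admissible.
\item[(b)] $\rho\ge B^{-i}$ on $U_i$, and $\rho=0$ on the support of $\pi_\infty$.
\item[(c)] $|\int h(\xi,0)\,d(\pi_i-\pi_\infty)|\le B2^{-\alpha i}\|h\|_k$ for all $h\in\Hk$.
\item[(d)] For each $i$, some $b\in\Hk$ is nonnegative on $S$, zero on $(U_1\cup\dots\cup U_i)\times\{0\}$, and positive on $\{\rho=0\}\times\{0\}$.
\item[(e)] If $h\in\Hk$ vanishes on $U_i\times\{0\}$ for infinitely many $i$, then $h\in V$.
\item[(f)] For each integer $q\ge2$ there is $\sigma\in L^1(\R^n)$ such that $f:=\kappa*\sigma$ satisfies (\ref{eq:f}) on $S$.
\end{itemize}
\end{lemma}

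\noindent\textbf{Proof.}
In both cases below, $B$ is chosen last and sufficiently large.

\emph{Analytic kernels.} Take $\rho(\xi)=\xi_1^2$. Let $\pi_i$ and $\pi_\infty$ be uniform on the slices $\xi_1=2^{-i}$ and $\xi_1=0$ of $S'$, which are points if $n=2$. Property (b) is immediate. Properties (a) and (c), with $\alpha=1$, follow from the compactness of $\Hk\to C^1(S)$. For (d), take $b=\psi\prod_{l\le i}(\xi_1-2^{-l})^2$. Property (e) is the identity theorem in the variable $\xi_1$, and (f) is (\ref{eq:psi}).

\emph{Mat\'ern kernels.} Choose $3/2<s'<s$. Multiplication by a smooth cutoff equal to $1$ on $S$ is compact from $H^s(\R^n)$ to $H^{s'}(\R^n)$. The latter space embeds in $L^2(\R^{n-1};H^{s'}(\R))$, and $H^{s'}(\R)$ restricts boundedly to $C^1[-1,1]$. Hence a probability measure with density at most $M$ is $M_0M$-admissible, for a constant $M_0$.

Fix an integer $d>s$ and a smooth $\chi:\R_+\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
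\[
d_i(\xi):={\rm dist}(\xi_1,2^{-i}\mathbb Z),\qquad
\rho(\xi):=\sum_{i\ge1}8^{-(2d+1)i}\chi\big(8^id_i(\xi)\big),\qquad
U_i:=\{\xi\in S':d_i(\xi)\le8^{-i}/2\}.
\]
Then $\rho\in C^{2d}(\R^{n-1})$. The set $\{d_i<8^{-i}\}$ occupies the fraction $2\cdot4^{-i}$ of $S'$, so $\{\rho=0\}$ occupies at least one third of $S'$. Let $\pi_\infty$ be uniform on $\{\rho=0\}\cap S'$.

The set $U_i$ is a union of slabs of thickness at least $8^{-i}/2$. Draw $\xi$ from $\pi_\infty$, and replace $\xi_1$ by a uniformly distributed first coordinate of the nearest slab. This moves $\xi$ by at most $2^{-i}$. Let $\pi_i$ be the mixture of the resulting law, with weight $1-2^{-i}$, and the uniform law on $U_i$, with weight $2^{-i}$. Then $\pi_i$ has support $U_i$ and density $O(8^i)$, which gives (a) and (b). Property (c) holds because $\Hk$ embeds in the H\"older space of order $\alpha=\min\{\nu,1\}/2$. The two sets in (d) are disjoint and compact, so a smooth bump function serves as $b$. Property (e) holds because $U_i$ is $2^{-i}$-dense in $S'$.

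For (f), multiply the right side of (\ref{eq:f}) by a smooth cutoff to get $f\in C_c^{2d}(\R^n)$. Let $\sigma$ be the appropriate constant multiple of $(\gamma^2-\nabla^2)^{s-d}(\gamma^2-\nabla^2)^df$, where $\nabla^2$ is the Laplacian. This is the convolution of an integrable Bessel kernel with a continuous function of compact support, so it lies in $L^1$.
\eop

\noindent\textbf{Proof of Theorem~\ref{t:neg}.}
Fix an integer $q\ge2$ with
\begin{equation}\label{eq:q}
2^{\alpha(q-1/2)}>4B^2,
\end{equation}
and take $f=\kappa*\sigma$ from Lemma~\ref{l:scaf}(f). Then $f\in\F$, with contact set $S'\times\{0\}$. For an infinite set $I\subset\mathbb N$, to be chosen in Step 3, put
\[
\pi_I:=\sum_{i\in I}(2B)^{-i}\pi_i,\qquad \mu:=(\rho\,\pi_I)\otimes\delta_0,\qquad v:=\int k_x\,\mu(dx),
\]
and define $\Delta_t$ by (\ref{eq:Delta}). Define also
\[
\Theta(h):=\int\frac{(\partial_\zeta h(\xi,0))^2}{4\psi(\xi,0)}\,\pi_I(d\xi)\quad(h\in V),\qquad
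J(h):=\int\partial_\zeta h(\xi,0)\,\pi_\infty(d\xi)\quad(h\in\Hk),
\]
with $\Theta:=+\infty$ outside $V$. By (a), $\Theta$ is a continuous quadratic form on $V$ and $J$ is a continuous linear functional.

\underline{Step 1}. We show that (M1) holds for $\Theta$ along every sequence $t_l\downarrow0$. Let $h_l\rightharpoonup h$, and assume as before that $\Delta_{t_l}(h_l)$ has a finite limit. Then $h_l\ge0$ on $S'\times\{0\}$ and $\int h_l\,d\mu\to0$. So $h$ vanishes on the support of $\mu$, and $h\in V$ by (b) and (e).

By (a), along a subsequence, $h_l(\xi,\cdot)\to h(\xi,\cdot)$ in $C^1[-1,1]$ for $\pi_I$-almost every $\xi$. For such $\xi$ and any $a\in\R$,
\[
0\le t_l^{-2}(f+t_lh_l)(\xi,t_la)=\rho(\xi)\psi(\xi,0)a^2+\partial_\zeta h(\xi,0)a+h_l(\xi,0)/t_l+o(1).
\]
Optimizing over $a$ gives
\[
\liminf_l\ \rho(\xi)\,\frac{h_l(\xi,0)}{t_l}\ge\frac{(\partial_\zeta h(\xi,0))^2}{4\psi(\xi,0)}\qquad\pi_I\mbox{-almost everywhere},
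\]
and Fatou's lemma yields (M1).

\underline{Step 2}. Let $t_i:=(4B^2)^{-i}$. We show that
\begin{equation}\label{eq:hidden}
J(D_{t_i}(g))\to0\quad\mbox{as }i\to\infty\mbox{ in }I,\qquad\forall g\in\Hk ,
\end{equation}
whatever bounded coercive operator $A$ is used in (\ref{eq:D}). The functions $h_i:=D_{t_i}(g)$ are bounded. Comparison with $h=0$ in (\ref{eq:D}) shows that $\Delta_{t_i}(h_i)\le\langle g,h_i\rangle$ is bounded as well. For $i\in I$, (b) gives $\mu\ge(2B^2)^{-i}\pi_i\otimes\delta_0$. Since $h_i\ge0$ on $S'\times\{0\}$,
\[
\int h_i(\xi,0)\,d\pi_i\le(2B^2)^i\,t_i\,\Delta_{t_i}(h_i)=O(2^{-i}).
\]
Put $\bar h_i(\zeta):=\int h_i(\xi,\zeta)\,\pi_\infty(d\xi)$. Then $\bar h_i(0)=O(2^{-\alpha i})$ by (c). By (a), the derivatives $\bar h_i'$ are equicontinuous and $\bar h_i'(0)=J(h_i)$. Integrating $f+t_ih_i\ge0$ against $\pi_\infty$, on whose support $\rho=0$, we obtain
\[
\bar h_i(\zeta)\ge-t_i^{-1}\zeta^{2q}\max_S\psi,\qquad|\zeta|\le1 .
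\]
Evaluate this at $\zeta=\pm\zeta_i$, where $\zeta_i:=2^{-\alpha i/2}$, and divide by $\zeta_i$. This gives
\[
|J(h_i)|\le\bar h_i(0)/\zeta_i+t_i^{-1}\zeta_i^{2q-1}\max_S\psi+o(1).
\]
The right side tends to $0$ by (\ref{eq:q}).

\underline{Step 3}. We choose $I=\{i_1<i_2<\cdots\}$ and $\tau_l\downarrow0$ such that (M2) holds for $\Theta$ along $\tau_l$.

Let $V_0$ consist of those $h\in V$ that equal $\zeta\phi$ on $S$ for some $\phi\in C(S)$. For an analytic kernel, $V_0=V$. For a Mat\'ern kernel, $V_0$ is dense in $V$. To see this, replace $h\in V$ by $h(\xi/(1+\delta),\zeta)$ and mollify in $\xi$ alone at a scale less than $\delta$. The result lies in $V$ and tends to $h$ as $\delta\to0$. Its $\zeta$-derivative has an integrable Fourier transform, by the Cauchy--Schwarz inequality and $s>3/2$, and is therefore continuous. Fix a sequence $h^p\in V_0$ that is dense in $V$, and write $h^p=\zeta\phi_p$ on $S$.

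Let $i_1=1$, and suppose that $i_1,\dots,i_l$ have been chosen. Take $b_l$ from (d) for the index $i_l$, scaled so that $\|b_l\|_k\le1/l$. Each $h^p+b_l$ is positive on $\{\rho=0\}\times\{0\}$. By compactness there is $\delta>0$ such that
\[
h^p+b_l\ge0\quad\mbox{on }S\cap\{\rho\le\delta,\ |\zeta|\le\delta\},\qquad p=1,\dots,l.
\]
By (\ref{eq:psi}), choose $e_l^p\in\Hk$ with
\[
0\le e_l^p-\frac{\phi_p^2}{4\psi\max\{\rho,\delta\}}\le\frac1l\quad\mbox{on }S .
\]
We claim that, for $p\le l$ and all small $t$,
\begin{equation}\label{eq:feas}
f+t(h^p+b_l+te_l^p)\ge0\quad\mbox{on }S.
\end{equation}
Where $\rho\ge\delta$, the left side is at least $\rho\psi\zeta^2+t\zeta\phi_p+t^2\phi_p^2/(4\rho\psi)$, which is a square. Where $\rho\le\delta$ and $|\zeta|\le\delta$, the functions $f$, $h^p+b_l$ and $e_l^p$ are all nonnegative. Where $|\zeta|\ge\delta$, $f$ is bounded away from zero. This proves (\ref{eq:feas}).

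Let $\tau_l$ be the reciprocal of an integer, smaller than the previous $\tau$'s, such that (\ref{eq:feas}) holds at $t=\tau_l$ and $\tau_l\|e_l^p\|_k\le1/l$ for all $p\le l$. Only now choose $i_{l+1}>i_l$, so large that
\[
\max_S(\rho b_l)\sum_{i\ge i_{l+1}}(2B)^{-i}\le\tau_l/l .
\]
This completes the recursion. Since $b_l$ vanishes on $U_i\times\{0\}$ for $i\le i_l$, the final measure satisfies $\int b_l\,d\mu\le\tau_l/l$. For fixed $p$ we thus have $h^p+b_l+\tau_le_l^p\to h^p$ and
\[
\Delta_{\tau_l}(h^p+b_l+\tau_le_l^p)=\frac1{\tau_l}\int b_l\,d\mu+\int e_l^p\,d\mu\le\Theta(h^p)+\frac{1+\mu(S)}{l},\qquad l\ge p .
\]
As $\Theta$ is continuous on $V$, (M2) follows. Together with Step 1, $\Delta_{\tau_l}$ Mosco converges to $\Theta$.

\underline{Step 4}. We realize $(f,\mu)$ by a least squares problem. Let $\Lambda:=2\lambda\sigma\,dx-\mu$, a finite signed measure. Let the input distribution $P_X$ be the normalization of $|\Lambda|+\mathbf 1_S\,dx$, and let
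\[
y=f(x)+\frac{d\Lambda}{dP_X}(x)+\varepsilon,
\]
where $\varepsilon=\pm1$ is a fair sign independent of $x$. This defines $P$, and the labels are bounded. Moreover,
\[
\Phi_P(f)=-\int k_x\,\Lambda(dx)+2\lambda\,\kappa*\sigma=\int k_x\,\mu(dx)=v .
\]
By (\ref{eq:kkt}), $f=f_P$, with multiplier $\mu$.

\underline{Step 5}. We compare the two sequences. Let $[\cdot,\cdot]$ be the inner product on $V$ given by $[h,h]=\langle Ah,h\rangle+2\Theta(h)$. By (\ref{eq:D}), $[D_\Theta(g),h]=\langle g,h\rangle$ for all $h\in V$. Let $e_*\in V$ represent $J|_V$ in this inner product. Step 3 and Proposition~\ref{p:red}(iii) give
\begin{equation}\label{eq:free}
J(D_{\tau_l}(g))\to J(D_\Theta(g))=\langle g,e_*\rangle,\qquad\forall g\in\Hk .
\end{equation}
Since $\zeta\psi\in V$ and $J(\zeta\psi)>0$, we have $e_*\neq0$ and $J(e_*)=[e_*,e_*]>0$. The functional $J$ depends only on values on $S$, so the open set $U:=\{e_*\neq0\}$ meets $S$. If $e_*$ is analytic, the complement of $U$ is a null set.

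For $\tilde z=(\tilde x,\tilde y)$ we have $g_{\delta_{\tilde z}}=v-2\lambda f+(\tilde y-f(\tilde x))k_{\tilde x}$. Since $\langle v,e_*\rangle=0$,
\[
\langle g_{\delta_{\tilde z}},e_*\rangle=(\tilde y-f(\tilde x))\,e_*(\tilde x)-2\lambda\langle f,e_*\rangle .
\]
For $\tilde x\in U$ this is nonzero for all but one $\tilde y$. By (\ref{eq:hidden}), (\ref{eq:free}) and Proposition~\ref{p:red}(i), the bounded quotients in (\ref{eq:IF}) then have two weak cluster points with different values of $J$. These differ at some point of $S$, which proves Part (i).

The maps $D_t$ share a Lipschitz modulus, so (\ref{eq:hidden}) and (\ref{eq:free}) hold uniformly on compact sets. The sequence $G_N$ is tight. By Proposition~\ref{p:red}(ii), $\sqrt NJ(f_{P_N}-f)$ therefore tends to $0$ in probability along $N=t_i^{-2}$, $i\in I$, and to $\langle G,e_*\rangle$ in distribution along $N=\tau_l^{-2}$. The latter limit is normal, with variance
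\[
{\rm Var}_P\big((y-f(x))e_*(x)\big)\ge\E_P[e_*(x)^2]>0 .
\]
This proves Part (ii).
\eop

\begin{corollary}[Projection onto the nonnegative cone]\label{c:proj}
Let $n\ge2$ and $n/2<s<\infty$. The metric projection $\Pi$ of $H^s(\R^n)$ onto $\{f:f\ge0\mbox{ on }S\}$ is directionally differentiable at every point if and only if $s\le3/2$. If $s>3/2$, there is a point at which its directional derivative fails to exist in every direction outside a closed hyperplane.
\end{corollary}

\noindent\textbf{Proof.}
Every point has the form $f-v$ with $f\in\F$ and $-v\in\NF(f)$. With $A={\rm Id}$ in (\ref{eq:D}), we have $\Pi(f-v+tg)=f+tD_t(g)$, and Proposition~\ref{p:red}(iii) remains valid. If $s\le3/2$, the proof of Theorem~\ref{t:pos}(i) applies to every such pair, because (\ref{eq:double}) is not used when $r\le1$. If $s>3/2$, apply (\ref{eq:hidden}) and (\ref{eq:free}) with $A={\rm Id}$.
\eop

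\section{Concluding remarks}\label{s:end}

For shape constraints on an interval, the existence and proto-differentiability assumptions in \cite{ZXS24} hold automatically and can be dropped. For nonnegativity with a Gaussian kernel and two inputs, they can fail even though the loss is quadratic and the solution is analytic.

The distribution in Theorem~\ref{t:neg} is specially constructed. It has infinite support and gives positive mass to a hyperplane. We do not know whether the influence function can fail to exist at an empirical distribution, or at a distribution with a smooth density. We have also not treated monotonicity or convexity in several variables.

\appendix

\section{Proof of Proposition~\ref{p:red}}\label{app:red}

For $Q\in\PP_1$ and $\tilde f\in\Hk$, let $A_Q(\tilde f):=\E_Q[c_2''(z,\tilde f(x))k_x\otimes k_x]+2\lambda\,{\rm Id}$. Fix $t>0$ and put $h:=(f_Q-f)/t$. Strong monotonicity of $\Phi_Q$ gives $\|h\|_k\le\|g_Q\|_k/(2\lambda t)$. Since $\partial\Delta_t(h)=t^{-1}v+\NF(f+th)$, optimality of $f_Q$ means that $t^{-1}(v-\Phi_Q(f+th))\in\partial\Delta_t(h)$. Equivalently,
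\begin{equation}\label{eq:rem}
h=D_t(g_Q/t-R),\qquad R:=\int_0^1\big(A_Q(f+ath)-A\big)h\,da .
\end{equation}
Let $\varpi(z,\delta):=\sup_{|a|\le\delta}|c_2''(z,f(x)+a)-c_2''(z,f(x))|$. This function is bounded by $L$ and tends to $0$ pointwise as $\delta\downarrow0$. Whenever $t\|h\|_\infty\le\delta$,
\begin{equation}\label{eq:rem2}
\|R\|_k\le\big(\|A_Q(f)-A\|+\kappa(0)\,\E_Q[\varpi(z,\delta)]\big)\|h\|_k .
\end{equation}

Part (i). Apply this to $Q_t:=(1-t)P+tQ$, for which $g_{Q_t}=tg_Q$. Then $h$ stays bounded as $t\downarrow0$, and the bracket in (\ref{eq:rem2}) tends to $\kappa(0)\E_P[\varpi(z,\delta)]$. As $\delta$ is arbitrary, $R\to0$. The claim follows from (\ref{eq:rem}) and the Lipschitz continuity of $D_t$.

Part (ii). Take $Q=P_N$ and $t=N^{-1/2}$. The central limit theorem in a separable Hilbert space gives the convergence of $G_N$, so $h$ is bounded in probability. Apply the law of large numbers to $\varpi(z,\delta)$ and to the bounded Hilbert--Schmidt operators $c_2''(z,f(x))k_x\otimes k_x$. By (\ref{eq:rem2}), $R\to0$ in probability.

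Part (iii). Fix $g$, and let $\mathcal E_l$ and $\mathcal E$ be the objectives in (\ref{eq:D}) for $\Delta_{t_l}$ and $\Theta$. The minimizers $D_{t_l}(g)$ are bounded, so (M1) gives $\liminf_l\min\mathcal E_l\ge\min\mathcal E$. Let $h_l\to D_\Theta(g)$ be as in (M2). By strong convexity,
\[
\lambda\|h_l-D_{t_l}(g)\|_k^2\le\mathcal E_l(h_l)-\min\mathcal E_l\to0 .
\]
This proves pointwise convergence. The common Lipschitz modulus makes it uniform on compact sets.
\eop

\section{Proof of Lemma~\ref{l:cut}}\label{app:cut}

Let ${\rm cap}_\beta$ denote the Bessel capacity $C_{\beta,2}$ on $\R^n$. We use three results from Adams and Hedberg \cite{AdH96}.
\begin{itemize}
\item[(F1)] (Netrusov's theorem, \cite[Theorem 10.1.1]{AdH96}.) Let $a>0$, $w\in H^a(\R^n)$ and $E\subset\R^n$. Suppose that for every multi-index $\iota$ with $|\iota|<a$, the Lebesgue values of $\partial^\iota w$ vanish on $E$ outside a set of ${\rm cap}_{a-|\iota|}$ zero. Then for every $\epsilon>0$ there is a function $\eta$ with $0\le\eta\le1$, $\eta=0$ near $E$, and $\|w-\eta w\|_{H^a}<\epsilon$.
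\item[(F2)] (\cite[Theorem 6.2.1]{AdH96}.) Let $0<\beta\le n/2$. There is $p>2$ such that a function in $H^\beta(\R^n)$ has Lebesgue points in the $L^p$ sense outside a set of ${\rm cap}_\beta$ zero.
\item[(F3)] (\cite[Theorem 5.1.9]{AdH96}.) If $0<\beta\le1/2$, then countable subsets of $\R$, and subsets of $\R^2$ of $\sigma$-finite length, have ${\rm cap}_\beta$ zero.
\end{itemize}
We verify the hypothesis of (F1) with $a=r+n/2$.

Case (a). By Rolle's theorem, a nonisolated zero of $w$ is a nonisolated zero of each of the continuous functions $w^{(i)}$, $i<r$. So all these functions vanish on $E$. At most one further integer $i$ satisfies $r\le i<r+1/2$. For it, $w^{(i)}\in H^\beta(\R)$ with $\beta=r+1/2-i\in(0,1/2]$. At a Lebesgue point of $w^{(i)}$, the function $w^{(i-1)}$ is differentiable, and its derivative is the Lebesgue value. This value is $0$ if the point is a nonisolated zero of $w$. The non-Lebesgue points and the countably many isolated zeros have ${\rm cap}_\beta$ zero, by (F2) and (F3).

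Case (b). Only $\nabla w\in H^r(\R^2)$ needs checking. By (F2) and Morrey's inequality, $w$ is differentiable outside a set of ${\rm cap}_r$ zero, and its gradient there is the Lebesgue value of $\nabla w$. Let $T$ be the set of zeros of $w$ at which $w$ is differentiable with a nonzero gradient. For each $x\in T$ there are a unit vector $d$ from a fixed countable dense set and an integer $i\ge2$ such that $w$ has no zero in
\[
\{x+x':\ 0<|x'|<1/i,\ |x'\cdot d|>(1-1/i)|x'|\}.
\]
Points of $T$ that share $(d,i)$ and lie in a set of diameter less than $1/i$ belong to a single Lipschitz graph. So $T$ has $\sigma$-finite length, and ${\rm cap}_r(T)=0$ by (F3).
\eop

\end{document}
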